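# Learning to Schedule Multiclass Queues in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

Klimov's model describes a single server shared by jobs that change class at random as they are served. When the routing probabilities are known, a static priority rule minimizes the long-run holding cost. We determine the worst-case cost of learning this rule while the queue runs. Let $m$ be the number of classes, $H$ a bound on the mean remaining size of a job, and $1-\varepsilon$ a bound on the load. We propose an optimistic Klimov index (OKI) algorithm that needs no knowledge of $H$, $\varepsilon$ or the arrival distribution. Up to logarithms and an additive burn-in term, its regret over $T$ slots is at most
$$\sqrt m\,\min\big\{T^{5/4},\ T\varepsilon^{-1/2},\ \sqrt{HT}\,\varepsilon^{-3/2}\big\}.$$
We prove a matching lower bound, which already holds for learning the $c\mu$ rule. The minimax regret of a stable queue therefore grows with the load as $\varepsilon^{-3/2}$, and that of a critically loaded queue is superlinear in time.

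## 1 Introduction

Many service systems share one resource among jobs that pass through several stages. In Klimov's model [10], each job has a class and pays a holding cost while it is present. After a service, it moves to a random class or leaves. The optimal policy ranks the classes by a ratio, namely the holding cost removed per unit of service. When jobs never change class, this is the $c\mu$ rule. In practice the ratios must be learned from the jobs being served. How much holding cost does learning add in the worst case, and how does this grow as the load approaches one? To our knowledge, the question has been open even for the $c\mu$ rule.

Two challenges stand in the way. The first is that the data and the backlog lie in different classes. Table 1 shows a discrete-time queue with load $0.99$ and geometric job sizes of mean two. The lowest class supplies about one percent of the observations but holds half of the jobs. The priorities that matter most can thus be the hardest to estimate.

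**Table 1: Steady State of a Toy Priority Queue.**

| Priority | Load | Mean number of jobs |
|---|---|---|
| High | 0.90 | 4.5 |
| Middle | 0.08 | 20 |
| Low | 0.01 | 25 |

The second challenge is that the system is never reset. A wrong decision affects the queue until it next empties, which can take $H/\varepsilon^2$ slots. At critical load, one busy period can cover most of the horizon. The analysis must therefore handle priorities that change while a large backlog is waiting.

We compute each priority as the root of a scalar equation in which the unknown expectations are replaced by optimistic estimates. We then run the learner and a comparator on the same jobs. At any given time, an estimation error is charged only to the services that the learner has performed and the comparator has not. Our contributions are as follows.

- **Algorithm Design.** OKI is a priority rule whose indices decrease over time and are recomputed $O(m\log T)$ times. It never estimates the arrival distribution.
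- **Regret Analysis.** We bound its regret for every horizon and every load up to and including one (Theorem 1).
- **Lower Bound.** We show that the leading term is optimal in $m$, $H$, $\varepsilon$ and $T$ simultaneously, up to logarithms (Theorem 2).

### 1.1 Related Work

**Learning in Queues.** The closest work is that of Krishnasamy et al. [11]. They prove that the empirical $c\mu$ rule has bounded regret, with a constant that depends on the instance. Their jobs do not change class. We use their observation that all non-idling policies collect the same samples in a busy period. Lee and Vojnovic [12] learn unknown holding costs. Freund et al. [7] bound the peak excess queue length caused by learning service rates. Adler and Subramanian [1] prove Bayesian $\sqrt T$ regret in countable MDPs under ergodicity assumptions. These works do not determine the minimax holding-cost regret as a function of the load.

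**Learning Ratios and Indices.** Gast et al. [8] learn Gittins indices in discounted episodes with a fixed set of arms, so there are no arrivals and no load. Xu et al. [15] place optimistic estimates inside the root equation of a reward-to-cost ratio, for tasks that never wait. We use this technique once per class. Our confidence bound is of empirical-likelihood type [5], and we validate it with the portfolio argument of [6]. Splitting the estimation error around the true value function and summing variances follows [2, 16].

**Optimality of Index Rules.** We use Weber's prevailing charges [14], the conservation laws of [3, 4], and the representation of holding cost as an integral of work [13]. We prove the versions that we need.

## 2 System Model

The classes are $\mathcal X=\{1,\dots,m\}$, and $0$ denotes departure. Job $i$ arrives at the start of slot $i$. It carries a Markov chain $X_{i,0},X_{i,1},\dots$ with unknown initial law and unknown kernel $P$, absorbed at $0$. The value $X_{i,0}=0$ means that there is no arrival. These chains are i.i.d., and the *size* $S_i$ is the absorption time.

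The system starts empty. In each slot, a policy selects one present job if there is any, advances its chain by one step, and observes the new class. The choice may depend on past observations and on independent randomness. Holding costs $c(x)\in[0,1]$ are known, with $c(0)=0$. We write $C_t$ for the total holding cost of the jobs present at the end of slot $t$. For a function $f$, we write $P_xf$ and $\mathrm{Var}_xf$ for its mean and variance under $P(x,\cdot)$.

**Klimov's Rule:** Suppose that a single job can be served at price $u$ per slot, or abandoned at its current holding cost. The value of this stopping problem satisfies
$$J_u(x)=\min\{c(x),\,u+P_xJ_u\},\qquad J_u(0)=0.\tag{1}$$
The index $g(x)\in[0,1]$ is the unique root of $u+P_xJ_u=c(x)$. Equivalently,
$$g(x)=\max_{\tau\ge1}\frac{c(x)-\mathbb E_x\,c(X_\tau)}{\mathbb E_x\tau},$$
where $\tau$ ranges over stopping times. Klimov's rule serves a job of highest index. We denote its costs by $C_t^*$.

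The model covers the following examples.

- **Multi-stage pipelines.** The class is the current stage, and a stage may fail and send the job back.
- **Unknown job-size laws.** For bounded sizes, the class is the service received so far. Klimov's rule is then the Gittins scheduling policy.

## 3 Algorithm Design

OKI has a learning module, which underestimates the cost of continuing a job, and a decision module, which turns these estimates into priorities.

**Optimistic Learning:** Let $N_t(x)$ count the services of class $x$ before slot $t$, and put $\bar N_t(x)=\max\{1,N_t(x)\}$. Let $Y_{x,1},Y_{x,2},\dots$ be the classes observed after these services. With $L=10\ln(2mT)$, define for $f\ge0$
$$\ell_{x,n}[f]=\sup_{\alpha\ge0}\Big\{e^{-L/n}\prod_{k=1}^n\big(f(Y_{x,k})+\alpha\big)^{1/n}-\alpha\Big\}.$$
Let $\mathcal L_{t,x}[f]$ be the maximum of $\ell_{x,n}[f]$ over $n\in\{1,2,4,\dots\}$ with $n\le N_t(x)$. It is zero if $N_t(x)=0$.

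This operator is monotone in $f$, positively homogeneous, and nondecreasing in $t$. It satisfies $0\le\mathcal L_{t,x}[f]\le e^{-L/T}\max f$. Shifting $\alpha$ shows that it is 1-Lipschitz in the supremum norm.

**Root-Based Decision:** Let $\tilde J_{t,u}$ be the solution of
$$\tilde J_{t,u}(x)=\min\{c(x),\,u+\mathcal L_{t,x}[\tilde J_{t,u}]\},\qquad \tilde J_{t,u}(0)=0,\tag{2}$$
obtained by iterating from zero. By induction on the iterates, $\tilde J_{t,u}$ is nondecreasing in $t$ and $u$, while $\tilde J_{t,u}/u$ is bounded and nonincreasing in $u$. In particular, $\tilde J_{t,u}$ is continuous in $u$. The optimistic index $\tilde g_t(x)\in[0,1]$ is the unique root of
$$u+\mathcal L_{t,x}[\tilde J_{t,u}]=c(x).\tag{3}$$
It is nonincreasing in $t$. The minimum in (2) equals its first argument when $u\ge\tilde g_t(x)$, and its second when $u\le\tilde g_t(x)$. We set $\tilde g_t(0)=0$.

> **Algorithm 1: OKI**
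>
> **Input:** holding costs $c$ and horizon $T$.
>
> **Initialization:** $\tilde g=c$.
>
> For $t=1,\dots,T$:
> - **Observation:** admit the arriving job.
> - **Decision:** serve a job of highest index $\tilde g$, oldest first among ties.
> - **Feedback:** record the transition.
> - **Update:** if the count of the served class has reached a power of two, recompute all indices by (2) and (3).

The roots can be approximated by bisection. By homogeneity, if one iterate of (2) is at least $z\tilde J_{t,u}$ with $z\in[0,1]$, the next is at least $(z+(1-z)u)\tilde J_{t,u}$. The error after $k$ iterations is therefore at most $(1-u)^k$. Our analysis treats the roots as exact.

## 4 Theoretical Results

**Assumption 1.** From every class, the mean remaining size is at most $H$.

**Assumption 2.** The load $\rho=\mathbb ES_1$ is at most $1-\varepsilon$, where $0\le\varepsilon<1$.

**Regret and Scales:** As in [11], we compare with the informed rule started from the same state:
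$$\mathcal R(T)=\sum_{t=1}^T\mathbb E[C_t-C_t^*].$$
Let $d_x$ be the support size of $P(x,\cdot)$, and let $D=\sum_xd_x$. Thus $m\le D\le m(m+1)$. The scales of the queue length and of long busy periods are
$$q=\min\{1/\varepsilon,\sqrt T\},\qquad B=\min\{H/\varepsilon^2,T\}.$$
The notation $\tilde O$ hides polylogarithmic factors in $m$, $H$ and $T$.

**Theorem 1.** Under Assumptions 1 and 2, OKI satisfies
$$\mathcal R(T)\le\tilde O\big(\sqrt{mqBT}+DB\big).$$

**Theorem 2.** There are absolute constants $c_0,q_0>0$ with the following property. Let $m\ge3$, $H\ge2$ and $q\ge q_0$. For every policy, even one that may idle, some instance satisfying Assumptions 1 and 2 has
$$\mathcal R(T)\ge c_0\min\big\{qT,\sqrt{mqBT}\big\}.$$
In this instance, jobs keep their class until they depart, and $D\le2m$.

The bounds match whenever $D^2B\le mqT$. For sparse routing, with $D=O(m)$, this condition is $mB=O(qT)$. Beyond that range, Theorem 2 forces regret of order $qT$, which is also the worst-case total cost of Klimov's rule up to logarithms. For arbitrary routing, the condition holds once $4m^3B\le qT$. Table 2 lists the resulting rates.

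**Table 2: Minimax Regret, up to Logarithms, When $D^2B\le mqT$.**

| Horizon | Regret |
|---|---|
| $T\le\varepsilon^{-2}$, including critical load | $\sqrt m\,T^{5/4}$ |
| $\varepsilon^{-2}\le T\le H\varepsilon^{-2}$ | $T\sqrt{m/\varepsilon}$ |
| $T\ge H\varepsilon^{-2}$ | $\sqrt{mHT}\,\varepsilon^{-3/2}$ |

These rates are consistent with the bounded regret in [11], because the index gaps of the hard instances shrink with $T$. We now prove Theorem 1. Theorem 2 is proved in Appendix E.

### 4.1 Proof of Theorem 1

For $G\subseteq\mathcal X$, let $s_G(x)$ be the mean time to leave $G$ from $x$. It is zero outside $G$. In (1), it is optimal to stop on leaving $G_u=\{g>u\}$. Hence $J_u$ is continuous and piecewise affine in $u\in[0,1]$, with at most $m+1$ pieces and slope $s_{G_u}$. Since $J_0=0$, $J_1=c$ and $u\,s_{G_u}\le J_u\le 1$,
$$c(x)=\int_0^1s_{G_u}(x)\,du,\qquad s_{G_u}\le h_u:=\min\{H,1/u\}.\tag{4}$$
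Also $J_u\le uh_u$. Put $\Lambda=\int_0^1h_u\,du=1+\ln H$.

We run all policies on the same job chains. A *cycle* ends at each slot after which the system is empty. Because policies do not idle, they all have the same cycles and perform the same set of transitions in each. Let $T^+$ be the last slot of the cycle containing $T$, and put
$$\bar B=\min\{T,\lceil12HL/\varepsilon^2\rceil\}=\tilde O(B).$$
Let $\mathcal E$ be the event that every cycle starting by slot $T$ has length at most $\bar B$. The next lemma is proved in Appendix A.

**Lemma 1.** For $t\le2T$, we have $\mathbb EC_t^*=\tilde O(q)$. If $\bar B<T$, then $\mathbb E[(T^+)^2\mathbf 1_{\mathcal E^c}]=O(T^{-7})$.

We decompose the regret through an auxiliary *frozen policy*, which knows $P$. At the start of a cycle it has seen all earlier jobs in full, so it can reconstruct the counts $\bar N$ and indices $\tilde g$ of OKI. Call the cycle *regular* if its first slot lies in $(\bar B,T]$ and is good in the sense of Lemma 4 below.

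- In a cycle that is not regular, the frozen policy follows Klimov's rule.
- In a regular cycle, it serves a job of highest index, oldest first among ties, using the indices $\tilde g$ from the start of the cycle. Once a single job has been served $\bar N(x)$ times in some class $x$, that job *switches* permanently to the true indices $g$.

Denote its costs by $C_t^f$. Fix a parameter $\eta\in(0,1/8]$, used only in the analysis, and put $M=m/\eta+D$.

**Lemma 2.** $\displaystyle\sum_{t\le T}\mathbb EC_t\le(1+8\eta)\sum_{t\le T}\mathbb EC_t^f+\tilde O(BM)$.

**Lemma 3.** $\displaystyle\sum_{t\le T}\mathbb EC_t^f\le\sum_{t\le T}\mathbb EC_t^*+\tilde O(\eta qT+BM)$.

Lemmas 1–3 give $\mathcal R(T)\le\tilde O(\eta qT+Bm/\eta+BD)$. Choosing $\eta=\min\{1/8,\sqrt{mB/(qT)}\}$ and using $m\le D$ proves Theorem 1. ∎

### 4.2 Optimistic Learning Analysis

Write $\Delta_{t,u}=J_u-\tilde J_{t,u}$. The following lemma is proved in Appendix B.

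**Lemma 4.** The slots can be labelled good or bad so that the label of slot $t$ is determined by OKI's earlier observations, all slots before a good slot are good, and slot $T$ is good with probability at least $1-T^{-6}$. In a good slot, $\tilde J_{t,u}\le J_u$ and $\tilde g_t\ge g$. Moreover, for all $x\in\mathcal X$ and $u\in[0,1]$,
$$2\big(P_x\tilde J_{t,u}-\mathcal L_{t,x}[\tilde J_{t,u}]\big)\le2\eta\,\mathrm{Var}_xJ_u+\tfrac12\mathrm{Var}_x\Delta_{t,u}+\beta_t(x).\tag{5}$$
Here $\beta_t(x)=b_x/\bar N_t(x)$, where $b_x$ is an absolute constant times $L(1/\eta+d_x)$.

We absorb both variances into the Lyapunov function
$$\Psi_{t,u}=\tilde J_{t,u}-2\eta J_u^2-\tfrac12\Delta_{t,u}^2.$$
It always lies in $[-1,1]$. Put $\psi=c-2\eta c^2$.

**Lemma 5.** In a good slot,
$$c(x)-\tilde J_{t,u}(x)\le\int_0^1h_v\mathbf 1\{u\le v<\tilde g_t(x)\}\,dv,\tag{6}$$
$$0\le\psi(x)-\Psi_{t,u}(x)\le\tfrac32\big(c(x)-\tilde J_{t,u}(x)\big).\tag{7}$$
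If $x\in\mathcal X$ and $u\le\tilde g_t(x)$, then also
$$P_x\Psi_{t,u}-\Psi_{t,u}(x)\le-(1-4\eta)u+\beta_t(x).\tag{8}$$

*Proof.* Drop $t$ and put $u'=\tilde g(x)$. If $u\ge u'$, both sides of (6) vanish. Otherwise, the monotonicity of $\tilde J_u/u$ gives
$$c(x)-\tilde J_u(x)\le(u'-u)\,\tilde J_{u'}(x)/u'\le(u'-u)h_{u'},$$
which implies (6).

Now drop $u$ as well. We have $\psi-\Psi=(c-\tilde J)-2\eta(c^2-J^2)+\frac12\Delta^2$. Since $0\le\tilde J\le J\le c\le1$, both $2\eta(c^2-J^2)$ and $\Delta^2$ lie in $[0,c-\tilde J]$. This gives (7).

For (8), let $\delta=P_x\tilde J-\mathcal L_x[\tilde J]$. Then $\tilde J(x)=u+P_x\tilde J-\delta$ and $J(x)\le u+P_xJ$, so $\Delta(x)\le P_x\Delta+\delta$. Using $a^2-b^2\le2(a-b)^+$ for $a,b\in[0,1]$, we obtain
$$P_xJ^2-J(x)^2\ge\mathrm{Var}_xJ-2u,\qquad P_x\Delta^2-\Delta(x)^2\ge\mathrm{Var}_x\Delta-2\delta^+.$$
Therefore
$$P_x\Psi-\Psi(x)\le-(1-4\eta)u+2\delta^+-2\eta\mathrm{Var}_xJ-\tfrac12\mathrm{Var}_x\Delta.$$
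The right side of (5) is nonnegative, so it bounds $2\delta^+$. This proves (8). ∎

### 4.3 Within-Cycle Analysis

If OKI serves class $x$ in slot $s$, put
$$w_s=\beta_s(x)+\mathbf 1\{\text{slot }s\text{ triggers an update}\}.$$
In an empty slot, put $w_s=0$. Harmonic sums give $\sum_{s\le T}w_s=\tilde O(M)$ on every path. Let $w(t)=\sum_{s=t_0}^tw_s$, where $t_0$ is the first slot of the cycle containing $t$.

The next lemma is the main step. It compares OKI with any policy at a single time.

**Lemma 6.** Let $t\le T$, and let $\pi'$ be any policy, with costs $C'_t$. Let $A$ be an event that is determined by the history of OKI through slot $t$, and also by that of $\pi'$. Then
$$\mathbb E[\mathbf 1_AC_t]\le(1+8\eta)\mathbb E[\mathbf 1_AC'_t]+\tilde O(1)\,\mathbb E\big[\mathbf 1_A(1+w(t))\big]+O(T^{-3}).$$
For $t\le2T$, the same holds with Klimov's rule in place of OKI and $w\equiv0$.

*Proof.* We use Lemmas 4 and 5 at most $O(T)$ times. In a bad slot, each resulting inequality fails by at most $O(T)$. Bad slots thus contribute $O(T^{-4})$ in expectation, and we omit this term below.

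Let $\gamma_s$ be the index of the job that OKI serves in slot $s$, with $\gamma_s=0$ in an empty slot. The *charge* of a job is the smallest index at which it has been served so far, or $1$ before its first service. Let $\theta_s$ be the charge of the job served in slot $s$, counting that service.

At the end of slot $t$, let job $i\le t$ have received $a_i$ services from OKI and $a_i'$ from $\pi'$. Let $x_i$ and $p_i$ be its class and charge under OKI, and put $u_i=\min\{p_i,\tilde g_t(x_i)\}$. Call a slot $s\le t$ *new* if OKI gives some job $i$ a service numbered higher than $a_i'$ in it. All new slots lie in $[t_0,t]$. Define
$$\Pi=\sum_{s\text{ new}}\theta_s,\qquad Z=\sum_{i\le t}c\big(X_{i,\max\{a_i,a_i'\}}\big).$$

**Step 1: An exchange inequality.** Fix $u\in[0,1)$. Let $r$ be the last slot in $[t_0,t]$ with $\gamma_r\le u$, or $r=t_0-1$ if there is none. If $r\ge t_0$ and a job is served in slot $r$, call it $j$, and let $\xi_u$ count its services in $(r,t]$. Otherwise put $\xi_u=0$.

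After slot $r$, every job $i\le r$ other than $j$ has index at most $u$. Indices do not increase with time, and every later service has index above $u$. Such a job is therefore not served in $(r,t]$, and $\tilde g_t(x_i)\le u$. The jobs $i>r$ have charge above $u$ throughout.

It follows that only $j$ can satisfy $p_i\le u<\tilde g_t(x_i)$. By (6),
$$\sum_i\big(c(x_i)-\tilde J_{t,p_i}(x_i)\big)\le\Lambda.\tag{9}$$
The same argument gives (9) at the end of every good slot.

It also follows that $u_i>u$ implies $i>r$. The jobs $i>r$ receive exactly $t-r-\xi_u$ services from OKI and at most $t-r$ from $\pi'$. Hence
$$\sum_{i:\,u_i>u}(a_i'-a_i)^+\le\sum_{i>r}(a_i-a_i')^++\xi_u\le\#\{s\text{ new}:\theta_s>u\}+\xi_u.$$
Integrating over $u$ gives
$$\sum_iu_i(a_i'-a_i)^+\le\Pi+\int_0^1\xi_u\,du.\tag{10}$$
The last integral is always at most $t$. Appendix C shows that, with probability $1-O(T^{-4})$,
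$$\int_0^1\xi_u\,du=\tilde O(1+w(t)).\tag{11}$$

**Step 2: Services performed only by $\pi'$.** Condition on OKI's history $\mathcal H_t$, and run $\pi'$ slot by slot. Each transition of job $i$ beyond the first $a_i$ is a fresh draw from $P$. Summing $J_{u_i}(x)\le u_i+P_xJ_{u_i}$ over these transitions and using $J_u\le c$ gives
$$\sum_iJ_{u_i}(x_i)\le\mathbb E\Big[\sum_iu_i(a_i'-a_i)^++Z\,\Big|\,\mathcal H_t\Big].$$
We have $J_{u_i}(x_i)\ge\tilde J_{t,u_i}(x_i)=\tilde J_{t,p_i}(x_i)$. Thus (9) and (10) yield
$$C_t\le\Lambda+\mathbb E\Big[\Pi+Z+\int_0^1\xi_u\,du\,\Big|\,\mathcal H_t\Big].\tag{12}$$

**Step 3: Services performed only by OKI.** Now condition on the history $\mathcal H_t'$ of $\pi'$, and run OKI slot by slot. The transitions in new slots are fresh. Give job $i$ the potential $\psi(X_{i,a_i'})$ until its first new service. Afterwards, give it $\Psi_{s,p}(x)$, evaluated at the current slot, charge and class. The total potential starts at no more than $C_t'$, and it changes in two ways.

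- In a new slot serving class $x$, first replace the job's potential by $\Psi_{s,\theta_s}(x)$. At its first new service, this is not an increase, by (7). At later services, either the charge is unchanged or both values equal $\psi(x)$. By (8), the transition then has mean increment at most $-(1-4\eta)\theta_s+\beta_s(x)$.
- At an update in the current cycle, the total rises by at most $\frac32\Lambda$, by (7) and (9).

Again by (7) and (9), the final potential is at least $(1-2\eta)Z-\frac32\Lambda$. Therefore
$$(1-4\eta)\,\mathbb E[\Pi+Z\mid\mathcal H_t']\le C_t'+\tfrac32\Lambda\,\mathbb E[1+w(t)\mid\mathcal H_t'].\tag{13}$$

**Step 4: Combining the bounds.** The event $A$ belongs to both histories, so we may multiply (12) and (13) by $\mathbf 1_A$ and take expectations. Using (11) and $(1-4\eta)^{-1}\le1+8\eta$ proves the claim.

For Klimov's rule, repeat the proof with $\mathcal L_{t,x}=P_x$. Then $\tilde J=J$, inequality (5) holds with $\beta=0$ in every slot, and there are no updates. ∎

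This proof uses neither Assumption 2 nor the arrival law. Optimizing $\eta$ thus gives a further guarantee. For every fixed arrival sequence and every $\pi'$,
$$\mathbb EC_t\le\mathbb EC_t'+\tilde O\big(\sqrt{m\,\mathbb EC_t'}+D\big).$$

**Proving Lemma 2:** Consider a regular cycle. Serving one job $\bar N(x)$ times in class $x$ takes the count of that class to or past the next power of two. So no job switches before OKI triggers an update. The frozen policy and OKI therefore agree up to and including the first slot that triggers one.

Let $A_t$ be the event that the cycle containing $t$ is not regular, or that one of its slots before $t$ triggered an update. Both histories determine $A_t$, and $C_t=C_t^f$ outside it. Moreover,
$$\mathbf 1_{A_t}\le\mathbf 1\{t_0\le\bar B\}+\mathbf 1\{T\text{ is bad}\}+w(t).$$
If $\bar B=T$, or if $\mathcal E$ holds, then $\sum_{t\le T}\mathbf 1\{t_0\le\bar B\}\le2\bar B$ and $\sum_{t\le T}w(t)\le\bar B\sum_sw_s$. By Lemma 1, the remaining event contributes at most $\tilde O(M)$ in expectation. Summing Lemma 6 over $t$, with $A=A_t$ and the frozen policy as $\pi'$, proves Lemma 2. ∎

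### 4.4 Complete-Cycle Analysis

Over a complete cycle, every priority rule is exactly optimal for some holding cost. The following conservation law, in the style of [3, 4], is proved in Appendix D.

**Lemma 7.** Consider any system with finitely many classes that satisfies Assumptions 1 and 2 with $\varepsilon>0$. For indices $\bar g$ with values in $[0,1]$, define
$$\bar c(x)=\int_0^1s_{\{\bar g>u\}}(x)\,du=\mathbb E_x\sum_{j=0}^{S-1}\min_{k\le j}\bar g(X_k).$$
Serving a job of highest index $\bar g$ minimizes the expected total $\bar c$-cost of a cycle.

**Proving Lemma 3:** If $\bar B=T$, the frozen policy is Klimov's rule and there is nothing to prove. Assume $\bar B<T$.

Condition on the past at the start of a regular cycle. Enlarge the class of each job by its number of services in every class $x$, capped at $\bar N(x)$. The frozen policy is a priority rule on these enlarged classes. Its indices are at least $g$, so its associated cost satisfies $\bar c\ge c$ by (4). By Lemma 7, its expected $c$-cost in the cycle is at most the expected $\bar c$-cost of Klimov's rule.

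We next bound $\bar c$. For a job that has switched, $\bar c=c$. For any other job, start a charge at $1$ and sum (8) along its chain until it switches or departs. As in Step 3, lowering the charge leaves the potential unchanged. At departure the potential is $0$. At a switch it is at least $-1$, and the remaining charges have mean at most $1$ by (4).

Let $n_{i,x}$ be the total number of class-$x$ services that job $i$ needs. Before switching, it receives at most $\min\{n_{i,x},\bar N(x)\}$ of them. A switch requires $n_{i,x}\ge\bar N(x)$ for some $x$. Hence, at the current class of job $i$,
$$(1-4\eta)\bar c\le c+\mathbb E[\omega_i\mid\text{history}],\qquad \omega_i=\sum_x(b_x+2)\min\Big\{1,\frac{n_{i,x}}{\bar N(x)}\Big\}.$$
Let $\sigma_i$ count the slots at whose end job $i$ is present under Klimov's rule. The tower property gives
$$\mathbb E\sum_{t\le T^+}C_t^f\le(1+8\eta)\,\mathbb E\sum_{t\le T^+}C_t^*+2\,\mathbb E\sum_{i\text{ in a regular cycle}}\sigma_i\omega_i.\tag{14}$$

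On $\mathcal E$, every job in the last sum has $i\le2T$ and $\sigma_i\le\bar B$. Its cycle starts after slot $\bar B$, so the jobs $1,\dots,\lfloor i/2\rfloor$ were completed in earlier cycles. With the convention $0/0=0$, this gives
$$\min\Big\{1,\frac{n_{i,x}}{\bar N(x)}\Big\}\le\frac{2n_{i,x}}{n_{i,x}+\sum_{j\le i/2}n_{j,x}}.$$
The jobs are exchangeable, so the right side has mean at most $4/i$. Off $\mathcal E$, the last sum in (14) is at most $(T^+)^2\sum_x(b_x+2)$. By Lemma 1, the last term of (14) is therefore $\tilde O(BM)$.

It remains to remove the slots after $T$. For $T<t\le T+\bar B$, every policy's history determines the event $A=\{t\le T^+\}$. Lemma 6, applied to Klimov's rule with the frozen policy as $\pi'$, gives
$$\mathbb E[\mathbf 1_AC_t^f]\ge(1-8\eta)\mathbb E[\mathbf 1_AC_t^*]-\tilde O(1).$$
Slots beyond $T+\bar B$ contribute $O(T^{-7})$ to (14), by Lemma 1. Subtracting these bounds from (14) yields
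$$\sum_{t\le T}\mathbb E[C_t^f-C_t^*]\le16\eta\sum_{t\le2T}\mathbb EC_t^*+\tilde O(BM).$$
The first part of Lemma 1 completes the proof. ∎

## 5 Conclusion

We determined the minimax regret of learning Klimov's rule, up to logarithms, whenever $D^2B\le mqT$. It passes through superlinear, linear and square-root regimes, and one optimistic index rule attains all three without knowing the load. It remains open whether the term $DB$ can be reduced to $mB$ for dense routing, and what the rates are with several servers.

## A Proof of Lemma 1

We use Kingman's inequality [9]: a random walk started at zero, whose i.i.d. steps have mean $-a<0$ and variance $v$, has expected supremum at most $v/(2a)$.

Let $S$ be an exit time whose mean from every class is at most $h$. The identity $\binom Sk=\sum_{j=1}^S\binom{S-j}{k-1}$ and the Markov property give $\mathbb E\binom Sk\le h^{k-1}\mathbb ES$. For $k=2$ they give the sharper bound $(h-1)\mathbb ES$. Hence
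$$\mathbb ES^2\le2h\,\mathbb ES,\qquad\mathbb E(1+z)^S\le1+\frac{z\,\mathbb ES}{1-zh}\quad(0\le z<1/h).\tag{15}$$

**Cycle lengths.** For $z\le1/(2H)$, (15) gives $\mathbb E(1+z)^{S_1-1}\le e^{-z\varepsilon+3z^2H}$. A cycle is longer than $k$ only if its first $k$ arrivals have total size above $k$. Taking $z=\varepsilon/(6H)$ bounds this probability by $e^{-k\varepsilon^2/(12H)}$. If $\bar B<T$, a union bound over starting slots gives
$$\mathbb E[(T^+)^2\mathbf 1_{\mathcal E^c}]\le\sum_{j\ge1}\big((j+2)T\big)^2\,Te^{-jL}=O(T^{-7}).$$

**Holding cost.** Fix $u$. Let $W$ be the total number of services that the jobs present after slot $t$ need in order to leave $G_u$. By (4), $\mathbb EC_t^*=\int_0^1\mathbb EW\,du$.

Let $r$ be the last slot up to $t$ in which no job in $G_u$ was served, or $r=0$ if there is none. No such job was present for service in that slot. Therefore
$$W=e_r+\sum_{i=r+1}^t(S_i^u-1).$$
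Here $S_i^u$ is the time job $i$ initially spends in $G_u$, and $e_r$ is the length of the visit to $G_u$, if any, begun by the transition in slot $r$.

By (15) with $z=1/(2h_u)$, we have $\mathbb E\max_{s\le t}e_s=O(h_u\ln2t)$. The steps $S_i^u-1$ have mean at most $-\varepsilon$ and variance at most $2h_u$. Kingman's inequality and Doob's $L^2$ inequality, applied to the reversed walk, bound the expected maximum of the sum by $\min\{h_u/\varepsilon,\sqrt{8h_ut}\}$. Integrating over $u$ gives
$$\mathbb EC_t^*\le O(\Lambda\ln2t)+\min\{\Lambda/\varepsilon,6\sqrt t\}=\tilde O(q).\qquad∎$$

## B Proof of Lemma 4

For each $x$, the observations $Y_{x,k}$, padded with independent draws, are i.i.d. with law $P(x,\cdot)$. Let $\hat P$ be the empirical law of the first $n$. Call slot $t$ good if the following hold for all $x$, all powers of two $n\le N_t(x)$, all $u\in[0,1]$ and all $y$, with a suitable absolute constant $\kappa$:

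- (a) $\ell_{x,n}[J_u]\le P_xJ_u$;
- (b) $|\hat PJ_u-P_xJ_u|\le\kappa\big(\sqrt{L\,\mathrm{Var}_xJ_u/n}+L/n\big)$;
- (c) $|\hat P(y)-P(x,y)|\le\kappa\big(\sqrt{LP(x,y)/n}+L/n\big)$.

**Probability.** A violation of (a) requires $\prod_{k\le n}f(Y_{x,k})>e^L$ for some $f=(J_u+\alpha)/(P_xJ_u+\alpha)$. On an affine piece of $J_u$, this $f$ is almost surely a convex combination of at most three fixed nonnegative functions of mean one. These are the constant function and the normalized endpoints of the piece, omitting any endpoint of mean zero.

Expand the product, and group its terms by how often each function occurs. There are at most $(n+1)^2$ groups. Each equals a multinomial probability times an average of products. This average has mean one and does not depend on $u$ or $\alpha$. By Markov's inequality, (a) fails on the piece with probability at most $(n+1)^2e^{-L}$.

For (b), apply Bernstein's inequality at $T+1$ equally spaced points of each piece. Every $J_u$ is uniformly within $1/T$ of one of these functions. Bernstein's inequality also gives (c). The total failure probability is at most $24m^2T^3e^{-L}\le T^{-6}$.

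**Optimism.** By (a) and monotonicity, every iterate of (2) is at most $J_u$. Hence $\tilde J_{t,u}\le J_u$, and the left side of (3) is at most $u+P_xJ_u$. This gives $\tilde g_t\ge g$.

**Error.** Inequality (5) is immediate if $N_t(x)=0$. Otherwise let $n>N_t(x)/2$ be the largest available power of two, and drop the subscripts. Let $\hat v$ be the empirical variance of $\tilde J$. Take $z=\eta/8$ and $\alpha=1/z-\hat P\tilde J$. The inequalities $e^y\ge1+y$, and $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, give
$$\mathcal L[\tilde J]\ge\hat P\tilde J-z\hat v-\frac L{zn}.$$
By (b),
$$|(P-\hat P)J|\le\tfrac\eta2\mathrm{Var}J+O\big(L/(\eta n)\big).$$
Center $\Delta$ at $P\Delta$, and apply (c) and Cauchy–Schwarz over the $d_x$ possible successors. This gives
$$|(P-\hat P)\Delta|\le\kappa\sqrt{d_xL\,\mathrm{Var}\Delta/n}+\kappa d_xL/n\le\tfrac18\mathrm{Var}\Delta+O(d_xL/n).$$
Finally, (c) implies $\hat P(y)\le2P(x,y)+O(L/n)$, so
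$$\hat v\le2\mathrm{Var}\tilde J+O(d_xL/n)\le4\mathrm{Var}J+4\mathrm{Var}\Delta+O(d_xL/n).$$
Since $\tilde J=J-\Delta$, these four displays prove (5). ∎

## C Proof of Inequality (11)

Fix a slot $r$ and a level $v\in[1/(2T),1]$ that is a power of two. Follow the job served in slot $r$, from slot $r+1$ on, for as long as the slots are good and its services have index above $v$. Divide these services into blocks of $\lceil96/v\rceil$. Call a block *clean* if it is completed and $\sum w_s<1$ over the slots from its first service to its last.

Condition on the past at the start of a block. Stop when the block ends, when we cease to follow the job, or just before the sum of $w_s$ would reach one. This is a stopping time, because $w_s$ is known before the transition in slot $s$. No update occurs before it. By (8) and $|\Psi|\le1$, the expected number of services before stopping is at most $3/(v/2)$. So the block is clean with conditional probability at most $1/16$.

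At least half of the first $n$ blocks are therefore clean with probability at most $2^n16^{-n/2}=2^{-n}$. A union bound over $r$, $v$ and $n\ge L$ gives failure probability $O(T^{-4})$.

Suppose that this failure does not occur and that slot $t$ is good. For $u\ge1/T$, choose $v\le u<2v$, and take the slot $r$ from Step 1. Every completed block that is not clean contributes at least one to $w(t)$. Hence at most $L+2w(t)$ blocks are completed by slot $t$, and
$$\xi_u\le194\,(L+1+2w(t))/u.$$
Using $\xi_u\le t$ for $u<1/T$ and integrating proves (11). ∎

## D Proof of Lemma 7

Fix $G=\{\bar g>u\}$, and let $W_t$ be the sum of $s_G$ over the jobs present after slot $t$. It suffices to show that giving priority to $G$ minimizes $\mathbb E\sum W_t$ over a cycle.

Write $W_t=V_t+\zeta_t$ with $V_t=W_{t-1}+y_t$. Here $y_t$ comes from the arrival and $\zeta_t$ from the service. The variable $y_t$ is independent of the past and has mean $\rho_G\le\rho<1$. Given the decision, $\zeta_t$ has mean $-1+\chi_t$, where $\chi_t\ge0$, and $\chi_t=0$ if a job in $G$ is served.

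The increments $W_t^2-W_{t-1}^2$ sum to zero over a cycle. Cycle lengths have exponential tails by Appendix A, so we may take expectations:
$$2(1-\rho_G)\,\mathbb E\sum W_t=\mathbb E\sum\big(y_t^2-2y_t+\zeta_t^2\big)+2\,\mathbb E\sum V_t\chi_t.$$
The first term on the right is the same for every policy, since all policies perform the same transitions in a cycle. The second is nonnegative. It vanishes under priority to $G$, because then $\chi_t>0$ implies $V_t=0$. ∎

## E Proof of Theorem 2

Put $k=\lfloor(m-1)/2\rfloor\ge m/4$ and $h=\max\{2,B/q^2\}$. Since $B=\min\{Hq^2,T\}$ and $q^2\le T$, we have $h\le H$ and $B\le hq^2\le2T$. We choose absolute constants $\theta$, $K$ and $\alpha$ below, and take $q_0=\max\{2K+1,\theta^{-1/2}\}$.

**Instances.** There is one *main* class, with holding cost $1$ and departure probability $1/h$ per service. There are also $k$ pairs of *rare* classes. Each rare class has holding cost $1/2$ and arrival probability $\nu=K/(qhk)$. Any remaining class has no arrivals and departs after one service.

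In each pair, one class is *slow*, with departure probability $1/h$. The other is *fast*, with departure probability $(1+\delta)/h$, where
$$\delta=\alpha/\sqrt{1+2\nu T}.$$
Independent fair coins decide which is which. Jobs keep their class until they depart. The arrival probability of the main class is set so that the load is exactly $1-1/q\le1-\varepsilon$.

**Reduction to work.** Let $F$ consist of the main and fast classes. Let $R_G$ be the remaining service, after slot $t$, of the jobs with class in $G$. By memorylessness,
$$\mathbb EC_t=\frac1{2h}\Big(\mathbb ER_{\mathcal X}+\delta\,\mathbb ER_F+(1-\delta)\,\mathbb ER_{\rm main}\Big).$$
Klimov's rule serves main, then fast, then slow jobs. It therefore minimizes all three workloads on every path, and
$$\mathbb E[C_t-C_t^*]\ge\frac\delta{2h}\big(\mathbb ER_F-\mathbb ER_F^*\big)\ge0.\tag{16}$$
The slow classes carry load $K/q$. Kingman's inequality and (15) thus give $\mathbb ER_F^*\le hq/K$.

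**A backlog is unavoidable.** Let $n=\lceil\theta hq^2\rceil$, so that $h\le n\le2\theta hq^2$. Fix $t\ge n$, and let $\Sigma$ be the total size of the jobs $t-n+1,\dots,t$. For $\delta\le1/4$, the moments of the geometric law give $0.3h\le\mathrm{Var}S_1\le2h$ and $\mathbb ES_1^4\le24h^3$.

The centered sum $U=\Sigma-\mathbb E\Sigma$ therefore has $\mathbb EU^2\ge0.3nh$ and $\mathbb EU^4=O(n^2h^2)$. Hölder's inequality gives
$$\mathbb EU^+=\tfrac12\mathbb E|U|\ge\frac{(\mathbb EU^2)^{3/2}}{2(\mathbb EU^4)^{1/2}}\ge c_1\sqrt{nh}$$
for an absolute $c_1>0$. Choose $\theta=\min\{c_1^2/9,1/8\}$. Then $n\le T/2$ and
$$\mathbb E(\Sigma-n)^+\ge c_1\sqrt{nh}-n/q\ge\theta hq.\tag{17}$$

**The policy cannot place the backlog in slow classes.** Consider the posterior given all arrivals up to $T$, the policy's randomness, and its observations through slot $t$. Call a pair *decided* if the posterior probability of heads for its coin lies outside $[1/4,3/4]$.

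The KL divergence between the two geometric size laws is at most $4\delta^2$ in either direction. Condition on the arrivals, and suppose that a pair receives $n'$ jobs. By data processing and Pinsker's inequality, the laws of the observations under the two values of its coin are within $\delta\sqrt{2n'}$ in total variation. The mean distance of the posterior from $1/2$ is half this total variation. By Markov's inequality, the pair is decided with probability at most $3\delta\sqrt{n'}$.

Given that job $i$ belongs to the pair, $\mathbb En'\le1+2\nu T$. The pair is then decided with probability at most $3\alpha$. By Cauchy–Schwarz, the part $\Sigma_{\rm dec}$ of $\Sigma$ that belongs to decided pairs satisfies
$$\mathbb E\Sigma_{\rm dec}\le n\cdot2k\nu\cdot\sqrt{2h^2\cdot3\alpha}\le4K\sqrt{6\alpha}\;\theta hq.$$
Take $K=32/\theta$ and $\alpha=1/(384K^2)$. Then $\mathbb E\Sigma_{\rm dec}\le\theta hq/2$.

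Let $R'$ be the remaining service of the jobs in the main class or in undecided pairs. At most $n$ services take place in the last $n$ slots, so $R'\ge(\Sigma-n)^+-\Sigma_{\rm dec}$. By (17), $\mathbb ER'\ge\theta hq/2$.

Each of these jobs belongs to $F$ with posterior probability at least $1/4$. Given the coins, its mean remaining size lies in $[h/2,h]$. Hence
$$\mathbb ER_F\ge\mathbb ER'/8\ge\theta hq/16,\qquad\text{while}\qquad\mathbb ER_F^*\le\theta hq/32.$$
Summing (16) over $n\le t\le T$ shows that the regret, averaged over the coins, is at least
$$\frac{\theta\delta qT}{128}=\Omega\Big(qT\min\big\{1,\sqrt{qhm/T}\big\}\Big)=\Omega\Big(\min\big\{qT,\sqrt{mqBT}\big\}\Big).$$
Some outcome of the coins attains this average. ∎
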